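\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\SOL}{\operatorname{SOL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Solution sets and error bounds of tensor complementarity problems with B tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear complementarity problem with a B matrix has a unique solution and a global Lipschitz error bound. In this paper, we determine what becomes of these two properties for B tensors of order $m\ge3$ and dimension $n\ge 2$. First, we prove that for each such order the solution sets are, up to homeomorphism, exactly the nonempty finite graphs. Next, we prove a global error bound in terms of the natural residual, with H\"older exponent $1/L$, where $L\le(n-1)(m-1)^{n-1}$. No regularity or isolatedness of the solutions is assumed. An example shows that $L\ge(m-1)^{n-1}$ is necessary, so the result is sharp up to the factor $n-1$. The known bound for polynomial complementarity problems gives $L=m(3m-3)^{3n-2}$. The main tool is a nearly sharp real \L ojasiewicz inequality for polynomial systems with finitely many complex zeros at infinity.
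\vspace{3mm}

\noindent{\bf Key words:}\hspace{2mm} B tensor, Tensor complementarity problem, Solution set, Error bound, \L ojasiewicz inequality.
\vspace{3mm}

\noindent{\bf AMS subject classifications (2020):}\hspace{2mm} 90C33, 15A69, 14P10, 90C31
\end{abstract}

\section{Introduction}

The tensor complementarity problem is obtained from the linear complementarity problem when the matrix is replaced by a tensor of order $m$ and dimension $n$. It was introduced by Song and Qi \cite{SQ2015}, and Huang and Qi \cite{HQ} showed that it models Nash equilibria of multilinear games. The solution set is known to be nonempty and compact for many structured tensors. See Song and Yu \cite{SY} for strictly semi-positive tensors, Bai, Huang and Wang \cite{BHW} for P tensors, and Gowda, Luo, Qi and Xiu \cite{GLQX} for strong M-tensors. The last two papers also show that uniqueness can fail. Hieu \cite{Hieu} proved that the solution set is finite for generic data.

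Error bounds for linear complementarity problems with structured matrices have a large literature, and Song and Qi \cite{SQ2017} asked whether they extend to structured tensors. B matrices are a model case. They are P matrices (Pe\~na \cite{Pena}), so the solution is unique, and Garc\'ia-Esnaola and Pe\~na \cite{GP} bounded the distance to it by an explicit multiple of the natural residual. B tensors were defined in \cite{SQ2015}, and Qi and Song \cite{QS} proved that the symmetric ones of even order are positive definite. Song and Mei \cite{SM} proved that the solution set for a B tensor is nonempty and bounded, and gave lower bounds for the norm of a nonzero solution. These results locate the solution set. They do not say what it looks like, or how close to it a point with a small residual must be.

In this paper, we answer both questions for every order $m\ge3$. The solution sets are, up to homeomorphism, exactly the nonempty finite graphs. Moreover, for $n\ge2$ the natural residual $r$ satisfies
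\begin{equation}\label{eq11}
\dist(x,\SOL(\B,q))\le C\big(r(x)+r(x)^{1/L}\big)\quad\mbox{for all }x\in\R^n,
\end{equation}
with $C=C(\B,q)$, and the best $L$ valid for all B tensors lies between $(m-1)^{n-1}$ and $(n-1)(m-1)^{n-1}$. We do not know whether the factor $n-1$ can be removed in general.

The closest earlier error bound is that of Pham and Nguyen \cite{PN} for polynomial complementarity problems. It rests on an estimate of the type proved by Li, Mordukhovich and Pham \cite{LMP}, and gives $L=m(3m-3)^{3n-2}$ on compact sets. The bound of Zheng, Zhang and Huang \cite{ZZH} for P tensors uses a different residual, which involves a solution. For polynomial systems of degree $d$ in $N$ variables, Ji, Koll\'ar and Shiffman \cite{JKS} obtained the exponent $d^N$ for the distance to the \emph{complex} zeros. This does not control the distance to the real ones. At an isolated real zero, Koll\'ar \cite{Kollar} obtained $\binom{N-1}{\lfloor (N-1)/2\rfloor}d^N$. For arbitrary real zero sets, see also Basu and Mohammad-Nezhad \cite{BM}, and Hoang and Nguyen \cite{HN} for $N=2$. We prove an exponent of at most $Nd^N$, without isolatedness and with any number of inequality constraints, when the equations have finitely many complex zeros at infinity. B tensors lead to such systems because they are rank one perturbations of diagonally dominant tensors.

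In Section 3, we show that the solution set has dimension at most one and that every nonempty finite graph occurs. This is a universality theorem in the spirit of Datta's theorem on Nash equilibria \cite{Datta}. For $m\ge4$, every such graph also occurs as a union of components of the solution set for a symmetric B tensor. In Section 4, we prove the \L ojasiewicz inequality, deduce \eqref{eq11}, and give examples on its sharpness.

\section{Preliminaries and basic facts}

Throughout, $m\ge3$ and
$$d=m-1.$$
We write $[n]=\{1,\dots,n\}$ and $e=(1,\dots,1)^\top$. Norms, balls and distances refer to the maximum norm. Let $T_{m,n}$ be the space of real tensors $\A=(a_{i_1\cdots i_m})$ of order $m$ and dimension $n$. A tensor is symmetric if permuting the indices does not change its entries. For $x\in\C^n$, put
$$(\A x^{d})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^\top(\A x^d).$$
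We call $\A$ \emph{nonsingular} if $\A x^d\ne0$ for all nonzero $x\in\C^n$. For nonempty $S\subseteq[n]$, the principal subtensor $\A_S$ consists of the entries with all indices in $S$.

For a map $P:\R^n\to\R^n$, let
$$\SOL(P)=\{x:\ x\ge0,\ P(x)\ge0,\ x^\top P(x)=0\}.$$
The tensor complementarity problem is the case $P(x)=\A x^d+q$ with $q\in\R^n$. Its solution set $\SOL(\A,q)$ is the zero set of the \emph{natural residual}
$$r(x)=\|\min\{x,\A x^d+q\}\|,$$
where the minimum is taken componentwise.

\begin{definition}[\cite{SQ2015}]
For $\B=(b_{i_1\cdots i_m})\in T_{m,n}$ and $i\in[n]$, let
$$\sigma_i(\B)=\sum_{i_2,\dots,i_m=1}^nb_{ii_2\cdots i_m},\qquad
\beta_i(\B)=\max\{0,\ b_{ii_2\cdots i_m}:(i_2,\dots,i_m)\ne(i,\dots,i)\}.$$
Then $\B$ is a \emph{B tensor} if $\sigma_i(\B)>n^d\beta_i(\B)$ for all $i\in[n]$.
\end{definition}

The B tensors form an open subset of $T_{m,n}$.

\begin{definition}
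A \emph{finite graph} is the space of a finite simplicial complex of dimension at most one. It may be disconnected and may have isolated vertices. A \emph{polyhedron} is a finite union of compact convex polytopes.
\end{definition}

The first lemma combines the usual splitting of a B matrix \cite{GP} with the Gershgorin argument for tensors \cite{Qi}.

\begin{lemma}\label{lem21}
Let $\B\in T_{m,n}$ be a B tensor. Put $\beta=(\beta_i(\B))_{i\in[n]}$, $\gamma=\min_i(\sigma_i(\B)-n^d\beta_i)>0$ and $\M=(b_{ii_2\cdots i_m}-\beta_i)$. Then
\begin{equation}\label{eq21}
\B x^d=\M x^d+(e^\top x)^d\beta,
\end{equation}
and the following hold.
\begin{itemize}
\item[(i)] Every principal subtensor of $\M$ is nonsingular.
\item[(ii)] If $x\ge0$ and $x_i=\|x\|$, then $(\B x^d)_i\ge\gamma\|x\|^d$.
\end{itemize}
\end{lemma}
\begin{proof}
The identity is immediate. The off-diagonal entries of $\M$ are nonpositive and its row sums are at least $\gamma$. Hence $|(\M x^d)_i|\ge\gamma\|x\|^d$ if $x\in\C^n$ and $|x_i|=\|x\|$. Applying this to vectors supported in $S$ gives (i). If $x\ge0$, the same inequality holds without the absolute value, which gives (ii).
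\end{proof}

\begin{lemma}\label{lem22}\emph{(Song and Mei \cite[Corollary 3.3]{SM})}
If $\B$ is a B tensor, then $\SOL(\B,q)$ is nonempty and compact for every $q$.
\end{lemma}

We also need some standard facts on polynomial systems with no zeros at infinity. They apply in particular when the parameter $t$ is absent.

\begin{lemma}\label{lem23}
Let $G=(G_1,\dots,G_k)$ consist of polynomials of degree at most $d$ in $(z,t)\in\C^k\times\C$. Suppose that the degree $d$ parts of the $G_i(z,0)$ have no common zero except $z=0$. Put $D=d^k$.
\begin{itemize}
\item[(i)] For each $(t,p)\in\C\times\C^k$, the equation $G(z,t)=p$ has exactly $D$ solutions, counted with multiplicity. They depend continuously on $(t,p)$ as a multiset, and satisfy $\|z\|\le C(1+|t|+\|p\|^{1/d})$.
\item[(ii)] If $g(z,t)$ is a polynomial of degree at most $b$, then the coefficients of
$\prod_{G(z,t)=p}(Y-g(z,t))$
are polynomials in $(t,p)$ of degree at most $bD$ in $t$.
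\item[(iii)] Fix $t$ and a zero $\zeta$ of $G(\cdot,t)$ of multiplicity $\mu$. For $p$ near $0$ and $i\in[k]$, put
\begin{equation}\label{eq22}
W_i(Y,p)=\prod\big(Y-(z_i-\zeta_i)\big)=Y^\mu+\sum_{j=1}^{\mu}a_{ij}(p)Y^{\mu-j},
\end{equation}
where the product runs over the $\mu$ solutions of $G(z,t)=p$ near $\zeta$. The $a_{ij}$ are holomorphic near $0$ and vanish at $0$. For $z$ near $\zeta$ we have $W_i(z_i-\zeta_i,G(z,t))=0$, and hence $\|z-\zeta\|^\mu\le C\|G(z,t)\|$. Here $C$ and the neighbourhoods may depend on $t$.
\end{itemize}
\end{lemma}
\begin{proof}
The bound in (i) follows from
$$\|G(z,t)\|\ge c\|z\|^d-C(1+|t|)(1+|t|+\|z\|)^{d-1}.$$
The rest of (i) is B\'ezout's theorem and the conservation of multiplicity. The coefficients in (ii) and (iii) are continuous, and they are holomorphic outside the proper algebraic set over which some solution is multiple. So they are holomorphic by Riemann's extension theorem. Now (ii) follows from the bound in (i) and Liouville's theorem, and the rest of (iii) follows from \eqref{eq22}.
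\end{proof}

\section{The solution sets are the finite graphs}

\begin{theorem}\label{thm31}
Let $\B\in T_{m,n}$ be a B tensor and $q\in\R^n$. Then each hyperplane $e^\top x=s$ contains at most $m^n$ points of $\SOL(\B,q)$. Consequently, $\SOL(\B,q)$ is homeomorphic to a nonempty finite graph.
\end{theorem}
\begin{proof}
By \eqref{eq21}, a solution with support $S\ne\emptyset$ and $e^\top x=s$ satisfies
$$\M_Sx_S^d=-q_S-s^d\beta_S.$$
By Lemmas \ref{lem21}(i) and \ref{lem23}(i), there are at most $d^{|S|}$ such points. Summing over all supports gives $(d+1)^n=m^n$. Thus the nonempty compact semialgebraic set $\SOL(\B,q)$ has a linear map to $\R$ with finite fibres, so its dimension is at most one. Compact semialgebraic sets have finite triangulations \cite[Theorem 9.2.1]{BCR}, and the conclusion follows.
\end{proof}

The strict inequalities in the definition are essential here. The tensor with all entries $1$ is strictly semi-positive and satisfies $\sigma_i=n^d\beta_i$, but for $q=-e$ its solution set is a simplex of dimension $n-1$.

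We turn to the converse of Theorem \ref{thm31}. The first step is to produce a curve of solutions.

\begin{example}\label{exa31}
Let $m=n=3$, and let $P(x)=\B x^2+q$ be given by
$$P_i=2x_i^2-x_ix_3+2(x_1+x_2+x_3)^2-18\quad(i=1,2),\qquad P_3=9x_3^2-4x_1x_2-36,$$
with $b_{ijk}=b_{ikj}$. Then $\B$ is a B tensor, and $\tau=x_1-x_2$ maps $\SOL(\B,q)$ homeomorphically onto $[-1,1]$.
\end{example}
\begin{proof}
We have $(\sigma_i,\beta_i)=(19,2)$ for $i=1,2$ and $(\sigma_3,\beta_3)=(5,0)$, so $\B$ is a B tensor. With $y=x_1+x_2$,
$$P_i-\tfrac12P_3=(2y-x_3)\big(x_i+y+\tfrac52x_3\big),\qquad i=1,2.$$
At a solution, $P_3\ge0$ forces $x_3>0$, so $P_3=0$. Then $P_1\ge0$ gives $2y\ge x_3>0$. Hence $x_i>0$ and $P_i=0$ for some $i\le2$, and so $x_3=2y$. Conversely, $x_3=2y$ and $P_3=0$ imply $P=0$. The solution set is therefore given by
$$x_3=2y,\qquad 35y^2+\tau^2=36,\qquad y\ge|\tau|.$$
It has exactly one point for each $\tau\in[-1,1]$ and no others.
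\end{proof}

We call a polynomial map $P$ a \emph{B map} if $P(x)-\A x^d$ has degree less than $d$ for some B tensor $\A$.

\begin{lemma}\label{lem31}
For each $d\ge2$ there is a B map $P$ such that $\tau=x_1-x_2$ maps $\SOL(P)$ homeomorphically onto $[-1,1]$.
\end{lemma}
\begin{proof}
Example \ref{exa31} covers $d=2$. Let $d\ge3$, $\alpha=\pi/d$ and $\rho=(2\cos\alpha)^{-d}$. Let $\A\in T_{m,2}$ have diagonal entries $1+\rho$ and all other entries $\rho$. It is a B tensor, and
$$(\A x^d)_j=x_j^d+\rho(x_1+x_2)^d,\qquad j=1,2.$$
Both forms vanish at $(\omega,\bar\omega)$ and $(\bar\omega,\omega)$, where $\omega=\exp(\alpha\sqrt{-1})$. Hence $(\A x^d)_j=\Phi(x)H_j(x)$, where
$$\Phi=x_1^2-2x_1x_2\cos2\alpha+x_2^2=(x_1+x_2)^2\sin^2\alpha+\tau^2\cos^2\alpha.$$
The forms $H_j$ are positive on $\R^2_+\setminus\{0\}$. So $P_j(x)=(\Phi(x)-1)H_j(x+e)$ defines a B map with $\SOL(P)=\{x\ge0:\Phi(x)=1\}$. This set has exactly one point for each $\tau\in[-1,1]$ and no others.
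\end{proof}

Let $X\subseteq\R^l$, and let $Q(u,z)$ be a polynomial of degree $d$ on $\R^l\times\R$ in which $z^d$ has coefficient $1$. We call
$$X[Q]=\{(u,z):\ u\in X,\ z\ge0,\ Q(u,z)\ge0,\ zQ(u,z)=0\}$$
an \emph{extension} of $X$. Appending variables can destroy the B property, because its definition involves the dimension. In the next proof we make room for the new variables by replicating the old ones.

\begin{lemma}\label{lem32}
Let $P$ be a B map, $X_0=\SOL(P)$, and $X_j=X_{j-1}[Q_j]$ for $j\in[k]$. Then $X_k$ is homeomorphic to $\SOL(\B,q)$ for some B tensor $\B$ of order $m$ and some $q$.
\end{lemma}
\begin{proof}
Let $\A\in T_{m,n}$ be a B tensor giving the degree $d$ part of $P$. Write $\sigma_i,\beta_i$ for $\sigma_i(\A),\beta_i(\A)$, and put $c_i=a_{i\cdots i}-\beta_i>0$. Replace $x_i$ by $R$ variables $x_{i1},\dots,x_{iR}$ with mean $\bar x_i$, and put
$$P_{il}(x)=P_i(\bar x)+c_i(x_{il}^d-\bar x_i^d),\qquad i\in[n],\ l\in[R].$$
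For each real $b$, the equation $\min\{\xi,c_i\xi^d+b\}=0$ has exactly one solution $\xi$. So every solution of the complementarity problem for $(P_{il})$ has $x_{i1}=\dots=x_{iR}$. It follows that $x\mapsto\bar x$ identifies the solution set of this problem with $X_0$.

The degree $d$ part of $(P_{il})$ is given by the following tensor. Its entry with indices $(i,l),(i_2,l_2),\dots,(i_m,l_m)$ is $a_{ii_2\cdots i_m}/R^d$ if $(i_2,\dots,i_m)\ne(i,\dots,i)$. Otherwise it is $\beta_i/R^d$, with $c_i$ added on the diagonal. Row $(i,l)$ has sum $\sigma_i$, and its off-diagonal entries are at most $\beta_i/R^d$. Let $\mathcal C$ be the direct sum of this tensor and the unit tensor in $k+1$ further variables $x_0,z_1,\dots,z_k$. Fix $R$ so large that
$$\sigma_i>\Big(n+\frac{k+1}{R}\Big)^d\beta_i\quad\mbox{for all }i\in[n].$$
Then $\mathcal C$ is a B tensor.

Write $\widehat f(x_0,u)=x_0^df(u/x_0)$ for the homogenization of $f$. For $\eps>0$, assign to the variables $x_0$, $x_{il}$ and $z_j$ the components
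\begin{equation}\label{eq31}
x_0^d-1,\qquad \widehat P_{il}(\eps x_0,x),\qquad
\eps^{jd}\,\widehat Q_j(\eps x_0,\bar x,\eps^{-1}z_1,\dots,\eps^{-j}z_j),
\end{equation}
respectively. Apart from the constant $-1$, these are forms of degree $d$. In the second expression, each monomial containing $x_0$ carries a positive power of $\eps$. In the third, so does each monomial other than $z_j^d$. Hence the forms are given by tensors $\B_\eps$ that tend to $\mathcal C$ as $\eps\to0$. By openness, $\B_\eps$ is a B tensor for small $\eps$.

Every solution of the complementarity problem for \eqref{eq31} has $x_0=1$. In the variables $x'=\eps^{-1}x$ and $z_j'=\eps^{-j-1}z_j$, the other components are then positive multiples of $P_{il}(x')$ and $Q_j(\bar x',z_1',\dots,z_j')$. So the solution set is homeomorphic to $X_k$.
\end{proof}

\begin{theorem}\label{thm32}
Fix $m\ge3$. A topological space is homeomorphic to $\SOL(\B,q)$ for some B tensor $\B$ of order $m$ and some $q$ if and only if it is homeomorphic to a nonempty finite graph.
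\end{theorem}
\begin{proof}
Necessity is Theorem \ref{thm31}. For sufficiency, note that $\{0\}$ is the solution set of the one-dimensional B map $x^d$. By Lemmas \ref{lem31} and \ref{lem32}, it is enough to obtain the given graph, up to homeomorphism, from $[-1,1]$ or $\{0\}$ by finitely many extensions. We use two kinds of extension of a polyhedron $X$, and each gives a polyhedron again.
\begin{itemize}
\item[(a)] Let $\ell$ be affine and $Q=(z-\ell(u))(z+1)^{d-1}$. Then
$$X[Q]=\{(u,\max\{0,\ell(u)\}):u\in X\},$$
which is homeomorphic to $X$.
\item[(b)] Let $g,h$ be affine and nonnegative on $X$, and $Q=((z-h(u))^2+g(u))(z+1)^{d-2}$. Then
$$X[Q]=(X\times\{0\})\cup\{(u,h(u)):u\in X,\ g(u)=0\}.$$
\end{itemize}

Every subpolyhedron of $X$, including the empty one, is the zero set of a function $\min_\nu\max\{0,\ell_{\nu1},\dots,\ell_{\nu s}\}$ with finitely many affine $\ell_{\nu j}$. We have $\max\{a,b\}=a+\max\{0,b-a\}$ and $\min\{a,b\}=a-\max\{0,a-b\}$. So after finitely many extensions of type (a), this function is the restriction of an affine function of the coordinates. Given subpolyhedra $W\subseteq Y\subseteq X$, we obtain in this way $g$ and $h$ with zero sets $Y$ and $W$. Then (b) \emph{attaches to $X$ a new copy of $Y$, glued along $W$}.

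Every arc in a one-dimensional polyhedron is a subpolyhedron. Hence we can carry out the following operations on the current graph.
\begin{itemize}
\item Add an isolated vertex or a disjoint edge. Take for $Y$ a point or an edge, and $W=\emptyset$.
\item Add a pendant edge at a non-isolated vertex $v$. Take for $Y$ an edge at $v$, and $W=\{v\}$.
\item Join two distinct vertices of one component by a new edge. Take for $Y$ a simple path between them, and for $W$ its two ends.
\end{itemize}
If the given graph has no edges, start from $\{0\}$ and add vertices. Otherwise start from $[-1,1]$. Create the isolated vertices and one edge in each other component, grow these edges into spanning trees, and add the remaining edges.
\end{proof}

Symmetric B tensors of even order are positive definite \cite{QS}, so one might expect their solution sets to be simpler. The next theorem shows that they also contain every graph.

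\begin{theorem}\label{thm33}
Let $m\ge4$. Every nonempty finite graph is homeomorphic to a union of connected components of $\SOL(\B,q)$ for some symmetric B tensor $\B$ of order $m$ and some $q$.
\end{theorem}
\begin{proof}
For symmetric $\B$, the solutions are the Karush--Kuhn--Tucker points of $\varphi(x)=\frac1m\B x^m+q^\top x$ on the nonnegative orthant. A solution with support $S$ is a critical point of $\varphi|_{\R^S}$, so $\varphi$ takes finitely many values on $\SOL(\B,q)$. The global minimizers on the orthant therefore form a union of components. We realize the graph as this set.

Take $\rho$ and $\Phi$ from the proof of Lemma \ref{lem31}. The gradient of $x_1^m+x_2^m+\rho(x_1+x_2)^m$ vanishes at the complex zeros of $\Phi$. So this form equals $\Phi^2H$, where $H>0$ on $\R^2_+\setminus\{0\}$. The polynomial $f_0=(\Phi-1)^2H(x+e)$ is nonnegative on $\R^2_+$, and $\tau$ identifies its zero set there with $[-1,1]$.

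Now add variables $z_1,\dots,z_k\ge0$ and equations $f_j=0$, where
$$f_j=(z_j-\ell_j)^2(z_j-\ell_j')^2(z_j+1)^{m-4}$$
and $\ell_j,\ell_j'$ are affine in $\tau,z_1,\dots,z_{j-1}$. The choice $(\ell_j,\ell_j')=(\ell,-\ell)$ appends the coordinate $|\ell|$, which serves the same purpose as (a) above. If $g\ge0$ on the current set, the choice $(-g,-g)$ cuts this set down to $\{g=0\}$. So we can pass to any subpolyhedron. The choice $(0,h)$, followed by such a cut, performs (b). By the proof of Theorem \ref{thm32}, we can choose the $f_j$ so that the common zero set of $f_0,\dots,f_k$ in the orthant is homeomorphic to the given graph.

Replicate $x_1,x_2$ as in Lemma \ref{lem32}, and let hats denote homogenization to degree $m$. Let $\B_\eps$ be the symmetric tensor of the form
\begin{align*}
x_0^m&+R\widehat f_0(\eps x_0,\bar x)+\sum_{i=1}^2\Big(\sum_{l=1}^Rx_{il}^m-R\bar x_i^m\Big)\\
&+\sum_{j=1}^k\eps^{jm}\widehat f_j(\eps x_0,\bar x,\eps^{-1}z_1,\dots,\eps^{-j}z_j).
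\end{align*}
As $\eps\to0$, this form tends to $x_0^m+\sum x_{il}^m+\rho R^{-d}(\sum x_{il})^m+\sum z_j^m$. Its symmetric tensor is the tensor $\mathcal C$ of Lemma \ref{lem32}. So $\B_\eps$ is a B tensor for large $R$ and small $\eps$. Let $q$ have entry $-1$ in the position of $x_0$ and $0$ elsewhere. On the orthant, all the displayed terms are nonnegative, and $x_0^m/m-x_0$ is minimal only at $x_0=1$. Thus $\varphi$ is minimal exactly when $x_0=1$, the copies of each $x_i$ agree, and $f_0,\dots,f_k$ vanish at the rescaled point. This set is homeomorphic to the graph.
\end{proof}

\section{Error bounds for B tensors}

By Section 3, the solutions need not be isolated. The main difficulty is then that a real point can be very close to two conjugate branches of a complex curve, and so have a small residual, while being comparatively far from all real solutions. The next lemma says how small the residual must be to exclude this. It allows multiple branches, to which Newton's method does not apply. The passage from lines to a ball in Step 2 is a classical device for power series; see, for instance, Levenberg and Molzon \cite{LM}.

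In this section, $c$ and $C$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem41}
Let $G$ be as in Lemma \ref{lem23}, with real coefficients, and put $K=k(d-1)d^k$. There are $t_0,c,C>0$ with the following property. If $0<t\le t_0$, $z\in\R^k$ and $\|G(z,t)\|<ct^K$, then $G(\cdot,t)$ has a \emph{real} zero $\zeta$ such that
\begin{equation}\label{eq41}
\|z-\zeta\|^\mu\le Ct^{-K}\|G(z,t)\|,
\end{equation}
where $\mu$ is the multiplicity of $\zeta$.
\end{lemma}
\begin{proof}
\emph{Step 1: punctured discs without critical values.} Put
$$\Delta(t,p)=\prod_{G(z,t)=p}\det\partial_zG(z,t).$$
By Lemma \ref{lem23}(ii), this is a polynomial of degree at most $K$ in $t$. It vanishes exactly when $p$ is a critical value of $G(\cdot,t)$, so $\Delta\not\equiv0$ by Sard's theorem. Let $\nu$ be the lowest degree in $p$ of its terms, and let $\kappa\le K$ be the lowest power of $t$ among the terms of degree $\nu$ in $p$. Then, uniformly for $|t|,|\lambda|,\|p\|\le1$,
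$$\Delta(t,\lambda p)=\lambda^\nu\big(t^\kappa H(p)+O(|t|^{\kappa+1})+O(|\lambda|)\big)$$
with a nonzero polynomial $H$. Choose a ball $U=\{\|p-p_0\|\le\varrho\}$, contained in the unit ball of $\C^k$, on which $H$ has no zero. There are $t_0,c_0\in(0,1]$ such that
\begin{equation}\label{eq42}
\Delta(t,\lambda p)\ne0\quad\mbox{for }0<t\le t_0,\quad p\in U,\quad 0<|\lambda|<R_t:=c_0t^K.
\end{equation}

\emph{Step 2: continuation of the polynomials $W_i$.} Fix $t\in(0,t_0]$ and a complex zero $\zeta$ of $G(\cdot,t)$, of multiplicity $\mu$. Let $a$ be one of the coefficients $a_{ij}$ in \eqref{eq22}. Write its Taylor series as $\sum_{l\ge1}a^{(l)}$, with $a^{(l)}$ homogeneous of degree $l$.

Let $p\in U$. By \eqref{eq42}, the solutions of $G(z,t)=\lambda p$ form an unramified covering of the punctured disc $0<|\lambda|<R_t$. Over a smaller punctured disc, the $\mu$ solutions near $\zeta$ form a subcovering. A small circle around $0$ generates the fundamental group, so this subcovering extends to the whole punctured disc. Taking symmetric functions of its sheets, we see that $\lambda\mapsto a(\lambda p)$ extends holomorphically to $|\lambda|<R_t$. By Lemma \ref{lem23}(i), the extension is bounded by a constant $C_0$ independent of $t$, $\zeta$ and $p$. Cauchy's inequalities give
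$$|a^{(l)}(p)|\le C_0R_t^{-l}\qquad(p\in U).$$

Now take any $p$ with $\|p\|\le1$. The polynomial $w\mapsto a^{(l)}\big(p_0+\frac{\varrho}{2}w(p-p_0)\big)$ has degree at most $l$ and is bounded by $C_0R_t^{-l}$ for $|w|\le1$. By the maximum principle, it is bounded by $C_0R_t^{-l}|w|^l$ for $|w|\ge1$. Setting $w=2/\varrho$ and using homogeneity, we obtain
$$|a^{(l)}(p)|\le C_0\Big(\frac{2\|p\|}{\varrho R_t}\Big)^l\qquad(p\in\C^k).$$
So $a$ extends holomorphically to the ball $\Pi=\{\|p\|<\varrho R_t/4\}$, and
\begin{equation}\label{eq43}
|a(p)|\le\frac{4C_0}{\varrho c_0}\,t^{-K}\|p\|\qquad(p\in\Pi).
\end{equation}

\emph{Step 3: one zero in each component.} The open set $\Omega=\{z\in\C^k:G(z,t)\in\Pi\}$ is bounded uniformly in $t$. Let $V$ be a connected component of $\Omega$. By Lemma \ref{lem23}(i), the map $G(\cdot,t)$ is open and proper. So the image of $V$ is open and closed in $\Pi$, and hence $V$ contains a zero $\zeta$ of $G(\cdot,t)$.

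By Step 2, the functions $z\mapsto W_i(z_i-\zeta_i,G(z,t))$ are holomorphic on $V$. They vanish near $\zeta$, and therefore on all of $V$. Together with \eqref{eq22} and \eqref{eq43}, this proves \eqref{eq41} for all $z\in V$, with $C$ independent of $t$. In particular, $\zeta$ is the only zero in $V$. If $V$ contains a real point, then $V$ is invariant under complex conjugation, and so $\zeta$ is real. The lemma follows with $c=\varrho c_0/4$.
\end{proof}

For $N\ge1$, put
$$\Lambda(N,d)=d^{N-1}\big(N(d-1)+1\big).$$
This number increases with $N$, and $d^N\le\Lambda(N,d)\le Nd^N$.

\begin{theorem}\label{thm41}
Let $f_i$ and $h_j$ be finitely many real polynomials of degree at most $d$ on $\R^N$. Suppose that the common zeros in $\C^N$ of the degree $d$ parts of the $f_i$ lie on finitely many complex lines through $0$. Put
$$\psi(x)=\max_{i,j}\{0,|f_i(x)|,h_j(x)\},\qquad Z=\{x\in\R^N:\psi(x)=0\}.$$
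Then for each $x^*\in Z$ there is $C>0$ such that
$$\dist(x,Z)^{\Lambda(N,d)}\le C\psi(x)\quad\mbox{for all real $x$ near }x^*.$$
\end{theorem}
\begin{proof}
We may assume $x^*=0$. Let $\mathcal G$ be the family of all the polynomials $\pm f_i$ and $h_j$. Suppose first that $N=1$. On each side of $0$, either all $g\in\mathcal G$ are nonpositive near $0$, or one of them is at least $c|x|^d$ near $0$. This proves the claim, since $\Lambda(1,d)=d$.

Let $N\ge2$, and put $k=N-1$, $D=d^k$ and $K=k(d-1)D$. Then $\Lambda(N,d)=K+dD$. Choose a basis $t_1,\dots,t_N$ of real linear forms, none of which vanishes identically on any of the given lines. Each $x$ satisfies $\|x\|\le Ct(x)$ for one of the forms $t=\pm t_\nu$. So it suffices to fix such a form $t$ and treat the points $x\ne0$ near $0$ with $\|x\|\le Ct(x)$.

Take real linear coordinates $x=(z,t)$. On the complex hyperplane $t=0$, the degree $d$ parts of the $f_i$ have no common zero except $0$. The same holds for $k$ generic real linear combinations $G_1,\dots,G_k$ of the $f_i$, since each successive combination lowers the dimension of the common zero set by one. Thus Lemmas \ref{lem23} and \ref{lem41} apply to $G$, and $\|G(x)\|\le C\psi(x)$.

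For $g\in\mathcal G$, write
$$\prod_{G(\zeta,t)=0}(Y-g(\zeta,t))=\sum_l\chi_l(t)Y^l,$$
and let $l$ be the least index with $\chi_l\not\equiv0$. Since $\deg\chi_l\le dD$, we have $|\chi_l(t)|\ge ct^{dD}$ for small $t>0$. For these $t$, the number $\chi_l(t)$ is, up to sign, the product of the nonzero values $g(\zeta,t)$, counted with multiplicity. All these values are bounded. Hence, for a zero $\zeta$ of multiplicity $\mu$,
\begin{equation}\label{eq44}
g(\zeta,t)\ne0\quad\Longrightarrow\quad|g(\zeta,t)|^\mu\ge ct^{dD}.
\end{equation}

Now let $x=(z,t)$ be as above, and put $\delta=\dist(x,Z)\le Ct$. We may assume $\delta\le1$ and $\psi(x)\le1$. If the hypothesis of Lemma \ref{lem41} fails, then $\|G(x)\|\ge ct^K$, and so $\delta^K\le C\psi(x)$. Otherwise the lemma gives a real zero $\zeta$, of multiplicity $\mu\le D$, with
$$\|z-\zeta\|^\mu\le Ct^{-K}\psi(x).$$
If $(\zeta,t)\in Z$, then
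$$\delta^{K+\mu}\le Ct^K\|z-\zeta\|^\mu\le C\psi(x).$$
If $(\zeta,t)\notin Z$, then some $g\in\mathcal G$ satisfies $0<g(\zeta,t)\le\psi(x)+C\|z-\zeta\|$. By \eqref{eq44},
$$ct^{dD}\le C\big(\psi(x)^\mu+\|z-\zeta\|^\mu\big)\le Ct^{-K}\psi(x).$$
In all three cases, $\delta^{K+dD}\le C\psi(x)$.
\end{proof}

We now apply this to B tensors. The homogeneity of $\B x^d$ saves one variable.

\begin{theorem}\label{thm42}
Let $\B\in T_{m,n}$ be a B tensor with $n\ge2$, let $q\in\R^n$, and put
$$L=(m-1)^{n-2}\big((n-1)(m-2)+1\big).$$
\begin{itemize}
\item[(i)] There is $C>0$ such that
$$\dist(x,\SOL(\B,q))\le C\big(r(x)+r(x)^{1/L}\big)\quad\mbox{for all }x\in\R^n.$$
\item[(ii)] If all principal subtensors of $\B$ are nonsingular, then {\rm(i)} holds with $L$ replaced by $(m-1)^{n-1}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Note that $L=\Lambda(n-1,d)\ge d$. Put $F(x)=\B x^d+q$ and $X=\SOL(\B,q)$. For nonempty $S\subseteq[n]$ and $w\in\R^S$,
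\begin{equation}\label{eq45}
\{v\in\C^S:\M_Sv^d\in\C w\}\ \mbox{ lies on finitely many lines through }0.
\end{equation}
Indeed, $\M_S$ is nonsingular, so each nonzero $v$ in this set is a multiple of one of the finitely many solutions of $\M_Sv^d=w$.

For $S\subseteq[n]$, put
$$\psi_S(x)=\max\big\{|F_i(x)|,\ -x_i\ \ (i\in S);\quad |x_j|,\ -F_j(x)\ \ (j\notin S)\big\}.$$
This function is nonnegative, and its zeros lie in $X$. For $S=\{i:F_i(x)\le x_i\}$ we have $\psi_S(x)\le r(x)$. We claim that for each $S$ and each $x^*\in\R^n$,
\begin{equation}\label{eq46}
\dist(x,X)^L\le C\psi_S(x)\quad\mbox{for $x$ near }x^*.
\end{equation}
This is clear if $\psi_S(x^*)>0$, so let $\psi_S(x^*)=0$.

\emph{Case 1: $S\ne[n]$.} If $S=\emptyset$, then $x^*=0$ and $\|x\|\le\psi_S(x)$. Let $S\ne\emptyset$. Setting the coordinates outside $S$ to zero moves $x$ by at most $\psi_S(x)$, and increases $\psi_S(x)$ by at most a constant factor. So we may assume $x\in\R^S$. By \eqref{eq21}, $\B_Sv^d=0$ implies $\M_Sv^d\in\C\beta_S$. By \eqref{eq45}, Theorem \ref{thm41} applies to the equations $F_i=0$ $(i\in S)$ and the inequalities $-x_i\le0$ $(i\in S)$, $-F_j\le0$ $(j\notin S)$. Since $N=|S|\le n-1$, we get \eqref{eq46}.

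\emph{Case 2: $S=[n]$ and $q=0$.} Lemma \ref{lem21}(ii) gives $x^*=0$. For $x_+=\max\{x,0\}$ we have $\|x-x_+\|\le\psi_S(x)$ and
$$\gamma\|x_+\|^d\le\|F(x_+)\|\le C\psi_S(x).$$
So \eqref{eq46} holds even with the exponent $d$.

\emph{Case 3: $S=[n]$ and $q\ne0$.} Now $x^*\ge0$ and $x^*\ne0$. Let $E=\{u\in\R^n:e^\top u=1\}$. The map
$$x\mapsto(u,\theta)=\big(x/(e^\top x),\ (e^\top x)^{-d}\big)$$
is a diffeomorphism from $\{e^\top x>0\}$ onto $E\times(0,\infty)$, and $\theta F(x)=\B u^d+\theta q$. Choose $j$ with $q_j\ne0$, and put
$$\vartheta(u)=-(\B u^d)_j/q_j,\qquad f(u)=\B u^d+\vartheta(u)q.$$
Then $\theta-\vartheta(u)=\theta F_j(x)/q_j$. So near $x^*$, each of $|\theta-\vartheta(u)|$, $\|f(u)\|$ and $-u_i$ is at most $C\psi_S(x)$.

On the affine space $E$, of dimension $n-1$, the degree $d$ part of $f$ is $\B v^d+\vartheta(v)q$, where $e^\top v=0$. For these $v$ we have $\B v^d=\M v^d$, so each complex zero satisfies $\M v^d\in\C q$. By \eqref{eq45} and Theorem \ref{thm41}, there is $u'\in E$ with
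$$u'\ge0,\qquad f(u')=0,\qquad\|u-u'\|\le C\psi_S(x)^{1/L}.$$
The number $\theta'=\vartheta(u')$ is within $C\psi_S(x)^{1/L}$ of $\theta$, and so it is positive for $x$ near $x^*$. The pair $(u',\theta')$ corresponds to a point $x'\ge0$ with $F(x')=0$ and $\|x-x'\|\le C\psi_S(x)^{1/L}$. This proves \eqref{eq46}.

By compactness, $\dist(x,X)^L\le Cr(x)$ on each bounded set. Since $X$ is nonempty, it remains to show that $r(x)\ge c\|x\|$ for large $\|x\|$. Otherwise there is a sequence along which $\|x\|\to\infty$, $r(x)/\|x\|\to0$ and $x/\|x\|\to v$. From $x\ge-r(x)e$ we get $v\ge0$, so $v_i=1$ for some $i$. By Lemma \ref{lem21}(ii), $F_i(x)/\|x\|^d\to(\B v^d)_i>0$. Hence $\min\{x_i,F_i(x)\}/\|x\|\to1$, a contradiction.

(ii) In Cases 1 and 3, use Lemma \ref{lem23}(iii) in place of Theorem \ref{thm41}. It gives \eqref{eq46} with exponent $\mu$, the multiplicity of $x_S^*$ as a zero of $\B_Sx_S^d+q_S$. In Case 1, $\mu\le d^{|S|}\le d^{n-1}$. In Case 3, the points $\omega x^*$ with $\omega^d=1$ are $d$ distinct zeros of $F$ with the same multiplicity, so $d\mu\le d^n$. The rest of the proof is unchanged.
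\end{proof}

The following example adapts the usual chain of powers \cite[Example 1]{Kollar}. It shows that the exponent in (ii) is best possible.

\begin{example}\label{exa41}
Let $n\ge2$, and let $F(x)=\B x^d+q$ be given by
$$F_1=x_1^d-1,\qquad F_2=x_2^d,\qquad F_i=x_i^d-\tfrac12x_1^{d-1}x_{i-1}\quad(3\le i\le n),$$
with nonpositive off-diagonal entries. Then $\B$ is a B tensor with nonsingular principal subtensors, and \eqref{eq11} fails for every $0<L<(m-1)^{n-1}$.
\end{example}
\begin{proof}
We have $\beta_i=0$ and $\sigma_i\ge\frac12$, so $\B=\M$ is a B tensor and Lemma \ref{lem21}(i) applies. Solving the conditions in order shows that $(1,0,\dots,0)^\top$ is the only solution. For small $\eps>0$, take $x_1=1$, $x_n=\eps$ and $x_{i-1}=2x_i^d$ for $3\le i\le n$. This point is at distance $\eps$ from the solution, while $r(x)=x_2^d=C\eps^{d^{n-1}}$.
\end{proof}

\begin{corollary}\label{cor43}
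For $n\ge2$, let $L^*(m,n)$ be the infimum of the numbers $L>0$ such that \eqref{eq11} holds, with some $C=C(\B,q)$, for every B tensor $\B\in T_{m,n}$ and every $q$. Then
$$(m-1)^{n-1}\le L^*(m,n)\le(n-1)(m-1)^{n-1}.$$
In particular, $L^*(m,2)=m-1$ and $\lim\limits_{n\to\infty}L^*(m,n)^{1/n}=m-1$.
\end{corollary}

For a B matrix, the constant in the error bound depends only on the matrix \cite{GP}. This does not extend to B tensors, whatever exponent is used.

\begin{example}\label{exa42}
Let $\B\in T_{m,2}$ have nonpositive off-diagonal entries and
$$\B x^d=\big(x_1^d,\ x_2^d-\tfrac12x_1^{d-1}x_2\big)^\top.$$
Then $\B$ is a B tensor, and no constants $C,L>0$ make \eqref{eq11} hold for all $q$ with $\|q\|\le1$.
\end{example}
\begin{proof}
Again $\beta_i=0$ and $\sigma_i\ge\frac12$. On $\xi\ge0$, the function $\xi^d-\xi/2$ has its minimum $-a\in(-\frac12,0)$ at some $\xi_0>0$. For $q=(-1,a+\eps)^\top$ with small $\eps>0$, the only solution is $(1,0)^\top$. The point $(1,\xi_0)^\top$ is at distance $\xi_0$ from it and has residual $\eps$.
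\end{proof}

Finally, Theorem \ref{thm42} gives a perturbation bound for the solution set.

\begin{corollary}\label{cor44}
Let $\B$, $q$ and $L$ be as in Theorem \ref{thm42}. There are $C,\eps_0>0$ with the following property. If all entries of $\B'-\B$ and $q'-q$ have absolute value at most $\eps\le\eps_0$, then $\SOL(\B',q')$ is nonempty, and each of its points is within $C\eps^{1/L}$ of $\SOL(\B,q)$.
\end{corollary}
\begin{proof}
For small $\eps_0$, the tensor $\B'$ is a B tensor whose constant in Lemma \ref{lem21} is at least $\gamma/2$. It has solutions by Lemma \ref{lem22}. By Lemma \ref{lem21}(ii), each solution $x$ satisfies $\frac\gamma2\|x\|^d\le\|q'\|$. So its residual for the data $(\B,q)$ is at most $C\eps$, and Theorem \ref{thm42} applies.
\end{proof}

\end{document}
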